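# Succinct Monotone-Value Neural Networks: A Gross Substitutes Dichotomy for Bidding Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent combinatorial auctions model bidders with *monotone-value neural networks (MVNNs)*, whose weights are non-negative. MVNNs can express every monotone value function, but the known construction has exponential size. We determine which bidding languages with diminishing marginal values fit into small MVNNs. Fix finitely many submodular bid types, and let bidders combine them with unit-demand bids by OR. If every type satisfies *gross substitutes*, then every bid with polynomially bounded integer values is exactly an MVNN of polynomial size. Otherwise, some such bids need exponential size at every depth, although small unconstrained networks represent them.

The positive result covers assignment valuations and product-mix bids, including negative bids. It also gives polynomial-size monotone circuits for bipartite matching when the inputs are the vertices on one side. When the inputs are the edges, exponential size is known to be necessary.

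## 1 Introduction

Spectrum auctions and course allocation are instances of *combinatorial assignment*: indivisible items are distributed among agents who care about bundles. There are too many bundles to list, so a mechanism needs a compact format for preferences. Traditionally this is a *bidding language*, which builds value functions from simple bids. Mechanisms based on machine learning use a trained model instead.

Weissteiner et al. (2022) designed MVNNs for this purpose. They showed that two hidden layers of width $2^m-1$ represent any monotone, normalized value function on $m$ items. In practice the network must be far smaller, because it is fitted to few reports and then embedded in an integer program. We therefore need to know which preferences have *small* MVNNs.

This is unclear even for *assignment valuations*, where a bundle is worth the weight of its best matching to a set of tasks. Matching algorithms undo earlier choices, whereas an MVNN cannot subtract or negate.

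In this paper, we show that assignment valuations nevertheless have polynomial-size MVNNs. More generally, among submodular bidding languages, gross substitutes is exactly the condition under which such networks exist. Gul and Stacchetti (1999) found the same boundary for the existence of market-clearing item prices.

### 1.1 The Size of Monotone Networks

Bidding languages are usually compared by asking which ones simulate which with polynomial overhead (Nisan 2000; Lehmann et al. 2006). To our knowledge, no polynomial simulation of assignment valuations by MVNNs was known.

Closest to our question is the work of Mikulincer and Reichman (2022). Using the function of Tardos (1988), they showed that non-negative weights can cost threshold networks an exponential factor. Hertrich and Loho (2024) and Hertrich and Stargalla (2026) proved lower bounds for monotone networks that compute convex functions. Hertrich et al. (2025) built small networks for regular matroids, but these use subtraction.

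In circuit complexity, Razborov (1985) proved that bipartite matching needs superpolynomial monotone circuits, and the bound is now exponential (Cavalar et al. 2025a; Rao 2026). The inputs in those results are edges. For a value function, the graph is fixed and the inputs are items.

Our construction uses two classical ideas. The first is the auction of Kelso and Crawford (1982), written as a monotone fixed-point iteration (Adachi 2000; Fleiner 2003; Hatfield and Milgrom 2005; see Subramanian 1994 for a circuit view). The second is to recover values by integrating demand along a price path (Ausubel 2006). The auction alone does not give an MVNN, because its allocation is not monotone in the supply. We obtain the value by counting outside options that the bidders leave unused.

### 1.2 Our Contribution

1. We compile the OR of gross substitutes bids into a polynomial-size MVNN (Theorem 1). The network is exact for polynomially bounded integer values. For arbitrary real values, it has relative error $\varepsilon$ and size polynomial in $1/\varepsilon$.
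2. We deduce polynomial-size monotone circuits for matching with one-sided vertex inputs, for disjoint paths from a variable source set, and for packing spanning trees (Corollary 1).
3. We show that any one submodular bid type violating gross substitutes lets short bids express every monotone function in NP (Lemma 5). A known circuit lower bound then rules out small MVNNs (Theorem 2), which completes the dichotomy (Theorem 3).

## 2 Preliminaries

This section fixes the bidding model and recalls the facts about networks and circuits that we use.

### 2.1 Formal Model for Bids

Let $M=\{1,\dots,m\}$ be the set of items. We identify a bundle $S\subseteq M$ with its indicator vector $x$. A *value function* is a monotone map $v:2^M\to\mathbb R_+$ with $v(\emptyset)=0$. We write $T+j$ and $T-j$ for adding and removing an item, and $\pi(T)=\sum_{j\in T}\pi_j$. A bundle is *demanded* at prices $\pi\in\mathbb R^m$ if it maximizes $v(T)-\pi(T)$.

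**(GS) Gross substitutes.** If $T$ is demanded at $\pi$ and $\pi'\ge\pi$, then some bundle demanded at $\pi'$ contains every $j\in T$ with $\pi'_j=\pi_j$.

**Fact 1.** *Each of the following is equivalent to (GS).*

*(a) (Fujishige and Yang 2003.) For all bundles $A,B$ and all $j\in A\setminus B$, either $v(A)+v(B)\le v(A-j)+v(B+j)$, or some $k\in B\setminus A$ satisfies*
$$v(A)+v(B)\le v(A-j+k)+v(B+j-k).$$

*(b) (Reijnierse et al. 2002.) The function $v$ is submodular, and for all $X$ and distinct $a,b,c\notin X$,*
$$v(X{+}a{+}b)+v(X{+}c)\le\max\{v(X{+}a{+}c)+v(X{+}b),\ v(X{+}b{+}c)+v(X{+}a)\}.$$

An *XOR list* consists of bundles with values. It assigns to $S$ the largest value of a listed subset of $S$, or zero if there is none. A *unit-demand bid* is an XOR list of single items. The *OR* of $v_1,\dots,v_n$ is
$$(v_1\vee\dots\vee v_n)(S)=\max\Big\{\sum_i v_i(a_i):a_1,\dots,a_n\subseteq S\text{ pairwise disjoint}\Big\}.$$
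This is also the optimal welfare when $S$ is allocated among $n$ bidders. Assignment valuations are the ORs of unit-demand bids.

A bid may use a set $D$ of *dummy items*, which are always present. An OR $v$ on $M\cup D$ then represents $S\mapsto v(S\cup D)-v(D)$.

**Definition 1 ($\mathcal U$-bid).** Let $\mathcal U$ be a finite set of integer-valued value functions, called *types*. An *atom* is an integer-valued unit-demand bid, or a positive integer multiple of a type placed on any distinct items. A *$\mathcal U$-bid* is an OR of atoms, possibly with dummy items. Its *length* is the number of items (including dummies), plus the number of atoms, plus the largest value of an atom.

### 2.2 MVNNs and Monotone Circuits

Let $\varphi(z)=\min(1,\max(0,z))$. An MVNN is a function
$$x\mapsto W^K\varphi\big(\cdots\varphi(W^1x+b^1)\cdots\big),\qquad W^k\ge0,\quad b^k\le0.$$
Its *size* is its number of neurons. A *monotone circuit* consists of constants and of AND and OR gates of arbitrary fan-in.

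**Fact 2.** *Suppose a monotone circuit with $g$ gates computes $f_1,\dots,f_L$, and all $f_l(\emptyset)=0$. Then every non-negative combination of the $f_l$ is an MVNN of size $O((g+m)^2)$.*

To see this, first eliminate the constants. An OR of $r$ bits is $\varphi(\sum z_i)$, and their AND is $\varphi(\sum z_i-r+1)$. Neurons $\varphi(z)$ carry bits across layers. We also use the standard fact that $[z_1+\dots+z_r\ge k]$ has polynomial-size monotone circuits.

A *monotone real circuit* has Boolean inputs and output, and its gates are arbitrary non-decreasing real functions of at most two arguments.

**Fact 3 (Tardos 1988; Pudlák 1997; Jukna 1999).** *There are $c>0$ and a polynomial-time computable family of monotone Boolean functions $\tau_m$ on $m$ variables, defined for infinitely many $m$, such that every monotone real circuit for $\tau_m$ has at least $2^{m^c}$ gates.*

## 3 Compiling Substitutes into MVNNs

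Call item $j$ *rejected* at $\pi$ if no demanded bundle contains it. Under (GS), a rejected item stays rejected when other items become cheaper. We need a circuit that decides rejection for each atom separately.

**Definition 2 (Rejection circuit).** A value function has *rejection circuits of size $s$* if the following holds for every item $j$ and price $p>0$. Some monotone circuit with at most $s$ gates and inputs outputs 1 exactly when $j$ is rejected, for all $\pi\ge0$ with $\pi_j=p$. Each input is a test $[\pi_k<t]$, where $k\ne j$ and $t$ is a constant.

**Lemma 1.** *A gross substitutes function $v$ has rejection circuits of size $\operatorname{poly}(m,K)$ in each of the following cases.*

*(a) It is given by an XOR list of $K$ bundles.*

*(b) It is given by $K$ product-mix bids, that is, by vectors $b\in\mathbb R^m$ with signs $\sigma_b\in\{-1,1\}$ such that for all $\pi\ge0$,*
$$\max_T\big(v(T)-\pi(T)\big)=\sum_b\sigma_b\max\Big(0,\max_k(b_k-\pi_k)\Big).\tag{1}$$

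*(c) The items are edges of a graph with non-negative weights, and $v(S)$ is the largest weight of a forest in $S$. Here $K=1$.*

The proof is in Appendix A.1. With negative bids allowed, the product-mix language can express all gross substitutes preferences (see Baldwin et al. 2021).

### 3.1 An Auction without Negations

Fix gross substitutes functions $v_1,\dots,v_n$ with rejection circuits of size $s$. Let $v$ be their OR, and let $W$ be a positive integer with $v_i(\{j\})\le W$ for all $i,j$.

We give bidder $i$ an *option* to buy a private copy of item $j$ at a price $q_{ij}\in[0,W]$. A *plan* for the supply $S$ consists of disjoint sets $a_i\subseteq S$ and bundles $T_i\supseteq a_i$. It *uses* option $(i,j)$ if $j\in T_i\setminus a_i$. Its *welfare* is
$$\sum_i\big(v_i(T_i)-q_i(T_i\setminus a_i)\big).$$
Let $V(S,q)$ be the largest welfare of a plan. By submodularity, an option at price $W$ never helps. Hence
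$$V(S,W\mathbf 1)=v(S),\qquad V(S,\mathbf 0)=\sum_i v_i(M).\tag{2}$$

**Lemma 2.** *Suppose all $q_{ij}$ are multiples of $1/2$. One can assign to every $S$ a plan of welfare greater than $V(S,q)-1/2$ such that, for each $(i,j)$, the function*
$$S\mapsto[\text{the plan for }S\text{ does not use option }(i,j)]$$
*has a monotone circuit with $O(n^2m^4W^2s)$ gates.*

We prove this in Appendix A.2. The plan comes from a descending auction. Additional items lead to more offers, which cause more refusals, which lead to further offers. No step needs a negation.

The second quantity in (2) does not depend on $S$. We can therefore recover $v(S)$ by lowering the option prices from $W$ to $0$ and counting the steps at which an option stays unused.

**Lemma 3.** *There are $L\le nmW$ Boolean functions $f_1,\dots,f_L$ with $f_l(\emptyset)=0$, each with a monotone circuit of $O(n^2m^4W^2s)$ gates, such that*
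$$\Big|v(S)-\sum_l f_l(S)\Big|\le2nm\quad\text{for all }S.$$
*If all $v_i$ are integer-valued, then $v=\sum_l f_l$ exactly.*

The proof is in Appendix A.3. We can now state our main construction.

**Theorem 1 (Compilation).** *Let $v_1,\dots,v_n$ be gross substitutes functions with rejection circuits of size $s$, and let $v$ be their OR.*

*(a) If all values are integers and all $v_i(\{j\})\le W$, then $v$ is exactly an MVNN of size $\operatorname{poly}(n,m,s,W)$. The same holds if some of the items are made dummy items.*

*(b) For arbitrary real values and $0<\varepsilon<1$, some MVNN $\mathcal N$ of size $\operatorname{poly}(n,m,s,1/\varepsilon)$ satisfies $|\mathcal N(S)-v(S)|\le\varepsilon v(S)$ for all $S$.*

*Proof.* For (a), Lemma 3 gives
$$v(S\cup D)-v(D)=\sum_l\big(f_l(S\cup D)-f_l(D)\big).$$
Terms with $f_l(D)=1$ vanish by monotonicity, and Fact 2 applies to the others. Part (b) applies Lemma 3 at $m$ scales and is proved in Appendix A.4. ∎

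**Corollary 1.** *For every $k$, the following functions have polynomial-size monotone circuits.*

1. *For a fixed bipartite graph with polynomially bounded non-negative integer weights: the input set of left vertices admits a matching of weight at least $k$.*
2. *For a fixed digraph and a fixed set of sinks: there are $k$ vertex-disjoint paths from the input set of vertices to the sinks.*
3. *The input set of edges contains $k$ edge-disjoint spanning trees.*

*Proof.* The first function is a threshold of an assignment valuation. The second is a threshold of the rank of a gammoid. Gammoids are contractions of transversal matroids (Ingleton and Piff 1973), so this rank is an assignment valuation with dummy items. The third is a threshold of the OR of $k$ graphic rank functions. In each case, Lemmas 1 and 3 write the value as a sum of polynomially many bits with small monotone circuits. ∎

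**Remark 1.** Lemma 3 needs some assumption on how the atoms are described. Matroid rank functions satisfy (GS), and Cavalar et al. (2025b) give an explicit matroid whose spanning sets have no polynomial-size monotone circuit.

## 4 Hardness beyond Gross Substitutes

We now show that a single submodular type outside (GS) destroys the polynomial bound. Lehmann et al. (2006) observed that an OR of submodular bids can have complementarities. We turn any violation into a logic gate, starting from the directions in which demand changes (cf. Baldwin and Klemperer 2019).

**Definition 3 (Wide tie).** A value function has a *wide tie* if, at some prices, exactly two bundles are demanded and they differ in at least three items.

**Lemma 4.** *Every submodular value function that violates (GS) has a wide tie.*

**Lemma 5.** *Fix an integer-valued type $u$ with a wide tie. Let $f$ be a monotone Boolean function on $m$ variables with $f(\emptyset)=0$. Suppose that $f(x)=1$ if and only if $\psi(x,z)$ holds for some $z$, where $\psi$ is a CNF of length $r$. Then $f$ is the value function of a $\{u\}$-bid of length $\operatorname{poly}(m,r)$.*

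The proofs are in Appendices B.1 and B.2.

**Theorem 2 (Hardness).** *Let $u$ be an integer-valued type with a wide tie. There are $c>0$ and $\{u\}$-bids of arbitrarily large length $\ell$ whose value functions $v$ have the following properties.*

1. *The function $v$ takes values in $\{0,1\}$ and is a ReLU network of size $\operatorname{poly}(\ell)$ with unconstrained weights.*
2. *Every MVNN that scores all bundles of value 1 strictly above all bundles of value 0 has size at least $2^{\ell^c}$.*

*Proof.* The function $\tau_m$ of Fact 3 has polynomial-size Boolean circuits. These give both a small ReLU network and a CNF as in Lemma 5. So $\tau_m$ is the value function of a bid of length $\ell=\operatorname{poly}(m)$.

Take an MVNN of size $g$ as in item 2. Each weighted sum is a chain of non-decreasing gates $(y,z)\mapsto y+wz$. Biases, activations and a final threshold are also non-decreasing gates. We obtain a monotone real circuit for $\tau_m$ with $O((g+m)^2)$ gates, and Fact 3 gives the bound. ∎

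Item 2 excludes approximation within any multiplicative factor. Its proof also allows skip connections and arbitrary non-decreasing activations.

**Theorem 3 (Dichotomy).** *Let $\mathcal U$ be a finite set of submodular types. If all of them satisfy (GS), then every $\mathcal U$-bid of length $\ell$ is exactly an MVNN of size $\operatorname{poly}(\ell)$. Otherwise, for infinitely many $\ell$, some $\mathcal U$-bid of length $\ell$ requires MVNNs of size $2^{\ell^{\Omega(1)}}$, whatever their depth.*

*Proof.* Every atom is an XOR list with $O(\ell)$ bundles. The first claim thus follows from Lemma 1(a) and Theorem 1(a). The second follows from Lemma 4 and Theorem 2. ∎

For example, the type $\min(2,x_1+x_2+x_3)$ lies on the polynomial side, and $\min(2,x_1+x_2+2x_3)$ lies on the exponential side. Each is a single neuron.

**Remark 2.** Theorem 3 also holds if dummy items are forbidden. For the lower bound, treat the dummies as ordinary items. Fixing their inputs to 1 in an exact MVNN and thresholding its output again gives a monotone real circuit for $\tau_m$.

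## 5 Conclusion

We have shown that a submodular bidding language compiles into polynomial-size MVNNs exactly when its types are gross substitutes. For these languages, a network with non-negative weights can compute the optimal welfare as a function of the supply.

Our results concern representation and give no guarantee about training. The networks have polynomial depth, and the degree of the size bound is high. We do not know whether this depth is necessary, or whether exact representation is possible with size polynomial in $\log W$. Outside submodularity, Theorem 2 covers every type with a wide tie. The remaining types, such as the pair bid $x_1x_2$, are left open.

# Appendix

## A Compiling Substitutes into MVNNs

### A.1 Proof of Lemma 1

Fix $j$ and $p>0$. Let $\pi\ge0$ with $\pi_j=p$, and write $h(T)=v(T)-\pi(T)$.

**(a)** Add the empty bundle to the list. We claim that $j$ is rejected if and only if some listed bundle $T\not\ni j$ satisfies
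$$h(T+j)<h(T)\quad\text{and}\quad h(T+j-k)<h(T)\ \text{ for all }k\in T.\tag{3}$$
This is a form of the minimizer-cut property of Shioura (1998).

Since $\pi\ge0$, some listed bundle is demanded. If $j$ is rejected, that bundle avoids $j$ and satisfies (3). Conversely, suppose that (3) holds and that a demanded bundle $A$ contains $j$. Fact 1(a) gives $h(A)+h(T)\le h(A')+h(T')$ for some $A'$, where $T'$ is $T+j$ or $T+j-k$. By (3), $h(A')>h(A)$, a contradiction.

The first condition in (3) depends only on $p$. The others are the tests $\pi_k<p+v(T)-v(T+j-k)$. Rejection is therefore an OR of at most $K+1$ ANDs of tests.

**(b)** Let $Z\subseteq\mathbb R_+^{M-j}$ be the set of prices of the other items at which $j$ is not rejected. It is closed, and by (GS) it is upward closed.

Lower $\pi_j$ by a sufficiently small $\epsilon>0$. The left side of (1) rises by $\epsilon$ if $\pi_{-j}\in Z$, and otherwise does not change. The maximum belonging to $b$ rises by $\epsilon$ if $b_j-p$ attains it, and otherwise does not change. Thus, on $\mathbb R_+^{M-j}$,
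$$\mathbf 1_Z(y)=\sum_{b:\,b_j\ge p}\sigma_b\,[y\ge z^b],\qquad z^b_k=\max(0,b_k-b_j+p).\tag{4}$$

By compactness, every point of $Z$ lies above a minimal point $y$ of $Z$. We show that $y$ is one of the $z^b$. Let $I=\{k:y_k>0\}$, and for small $\epsilon>0$ apply the functional
$$F\mapsto\sum_{J\subseteq I}(-1)^{|J|}F(y-\epsilon\mathbf 1_J)$$
to (4). By minimality, the left side gives 1. A term with $z^b\not\le y$ gives 0. A term with $z^b\le y$ and $z^b_k<y_k$ for some $k$ also gives 0, because the summands cancel in pairs along $k$. Hence $y=z^b$ for some $b$.

It follows that $j$ is rejected exactly when, for each $z^b\in Z$, some $k$ has $\pi_k<z^b_k$. This is an AND of at most $K$ ORs of tests.

**(c)** Let $w_k$ be the edge weights. Since $\pi\ge0$ and $p>0$, item $j$ is in a demanded bundle exactly when it is in a forest that maximizes the net weight $\sum_k(w_k-\pi_k)$. By the greedy algorithm, this fails exactly when $w_j<p$, or when the endpoints of $j$ are connected by edges $k$ with $\pi_k<p+w_k-w_j$. Connectivity has polynomial-size monotone circuits. ∎

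### A.2 Proof of Lemma 2

**Prices and ties.** Put $\delta=1/(2m+4)$ and $G=\{0,\delta,2\delta,\dots,W\}$. Then all $q_{ij}$ lie in $G$. Choose $\eta\in\mathbb R^m_{>0}$ with $\eta(M)\le\delta/n$ such that
$$v_i(T)-\pi(T)-\eta(T)$$
has a unique maximizer $D_i(\pi)$ for all $i$ and all $\pi\in G^m$. This is possible because ties confine $\eta$ to finitely many hyperplanes.

**The auction.** An *offer* is a triple $(i,j,p)$ of a bidder, an item and a price $p\in G$. List the offers for each item by decreasing price, breaking ties by bidder index. Given a set $A$ of offers, bidder $i$ faces the prices
$$\pi_{ij}(A)=\min\big(\{q_{ij}\}\cup\{p:(i,j,p)\in A\}\big).$$
Call an offer $(i,j,p)$, whether or not it is in $A$, *refused at $A$* if
$$p\ge q_{ij}\quad\text{or}\quad j\notin D_i\big(p,\pi_{i,-j}(A)\big).$$
Here $p$ is placed in coordinate $j$. Let $\Phi_S(A)$ consist of the offers $(i,j,p)$ with $j\in S$ whose predecessors on the list for $j$ are all refused at $A$.

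**The circuit.** Encode $A$ by one bit per offer. There are $C=O(nm^2W)$ offers. A test $[\pi_{ik}(A)+\eta_k<t]$ is either a constant or an OR of these bits. The rejection circuit of $v_i$ for item $j$ and price $p+\eta_j$ therefore decides refusal with $O(s)$ monotone gates.

Consequently, $(S,A)\mapsto\Phi_S(A)$ has a monotone circuit with $O(Cs)$ gates. In particular, the iterates of $\Phi_S$ starting from $\emptyset$ increase. After $C$ steps they reach a fixed point $A^*$. A monotone circuit with $O(C^2s)$ gates thus computes $A^*$ from $S$.

**The plan.** Write $\pi_i=\pi_i(A^*)$ and $T_i=D_i(\pi_i)$. For $j\in S$, the set $A^*$ contains exactly the offers for $j$ up to and including the first one not refused at $A^*$. If that offer is $(i,j,p)$, put $j$ into $a_i$ and set $p_j=p$. If all offers for $j$ are refused, then $A^*$ contains all of them. In that case, leave $j$ unassigned and set $p_j=0$.

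We claim that
$$\pi_{ij}\le p_j+\delta\quad\text{for all }i\text{ and all }j\in S,\tag{5}$$
$$j\in a_i\iff j\in T_i\text{ and }\pi_{ij}<q_{ij},\tag{6}$$
and that $\pi_{ij}=p_j$ for $j\in a_i$.

Offers at price $W$ are always refused, so $p_j+\delta\in G$. All offers for $j$ at that price belong to $A^*$, which gives (5).

If $j\in a_i$, then $(i,j,p_j)$ is the last offer for $j$ in $A^*$ and is not refused. Hence $\pi_{ij}=p_j<q_{ij}$ and $j\in T_i$. Conversely, the right side of (6) implies that $(i,j,\pi_{ij})$ belongs to $A^*$ and is not refused. Hence $j\in a_i$.

So $(a,T)$ is a plan, and
$$\pi_i(T_i)=p(a_i)+q_i(T_i\setminus a_i).\tag{7}$$

**Its welfare.** Let $(a',T')$ be any plan for $S$. By (5) and $\pi_i\le q_i$,
$$\pi_i(T'_i)\le p(a'_i)+\delta|a'_i|+q_i(T'_i\setminus a'_i).$$
By the definition of $T_i$,
$$v_i(T'_i)-\pi_i(T'_i)\le v_i(T_i)-\pi_i(T_i)+\delta/n.$$
Combine these inequalities with (7) and sum over $i$. The welfare of $(a',T')$ exceeds that of $(a,T)$ by at most
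$$\sum_i p(a'_i)-\sum_i p(a_i)+(m+1)\delta.$$
Unassigned items have price zero, so $\sum_i p(a_i)=p(S)\ge\sum_i p(a'_i)$. The excess is therefore at most $(m+1)\delta<1/2$.

**The output.** By (6), option $(i,j)$ is unused exactly when
$$\pi_{ij}<q_{ij}\quad\text{or}\quad j\notin D_i(q_{ij},\pi_{i,-j}).$$
This takes $O(s)$ further monotone gates on the bits of $A^*$. ∎

### A.3 Proof of Lemma 3

Order the $nm$ options. For an option $e$ and $t\in[0,W]$, let $q^{e,t}$ give price $0$ to earlier options, price $t$ to $e$, and price $W$ to later options. For $k=1,\dots,W$, apply Lemma 2 to $q^{e,k-1/2}$. Let $f_{e,k}(S)$ indicate that the resulting plan does not use $e$.

Fix $S$ and $e$. Let $V_0$ be the best welfare of a plan that does not use $e$, and let $V_1-t$ be the best welfare of one that does. Neither $V_0$ nor $V_1$ depends on $t$. With $\Delta=V_1-V_0$, we have
$$d_e(S):=V(S,q^{e,0})-V(S,q^{e,W})=\min(W,\max(0,\Delta)).$$

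Now take $t=k-1/2$. If $k\le\Delta$, every plan that avoids $e$ loses at least $1/2$, so $f_{e,k}(S)=0$. If $k\ge\Delta+1$, every plan that uses $e$ loses at least $1/2$, so $f_{e,k}(S)=1$. Therefore
$$\lfloor d_e(S)\rfloor\le\sum_{k=1}^W\big(1-f_{e,k}(S)\big)\le\lceil d_e(S)\rceil.\tag{8}$$

The sum of the $d_e(S)$ telescopes. By (2), it equals $\sum_i v_i(M)-v(S)$. Hence
$$v(S)=\sum_e\big(d_e(\emptyset)-d_e(S)\big).$$
By (8), this differs from $\sum_{e,k}\big(f_{e,k}(S)-f_{e,k}(\emptyset)\big)$ by at most $2nm$. For integer values, every $d_e(S)$ is an integer and the difference is zero. Finally, a monotone $f_{e,k}$ with $f_{e,k}(\emptyset)=1$ is constant, so its term can be dropped. ∎

### A.4 Proof of Theorem 1(b)

Let $w_j=\max_i v_i(\{j\})=v(\{j\})$. By submodularity of the $v_i$, items with $w_j=0$ can be ignored. Sort the others so that $w_1\le\dots\le w_m$. Put $M_j=\{1,\dots,j\}$ and $W=\lceil2nm/\varepsilon\rceil$.

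For each $j$, restrict all $v_i$ to $M_j$ and multiply them by $W/w_j$. This preserves rejection circuits: set the tests on deleted items to 0 and rescale the other thresholds. Lemma 3 gives a sum $N_j(S)$ of at most $nmW$ bits such that $g_j=(w_j/W)N_j$ satisfies
$$|g_j(S)-v(S\cap M_j)|\le\varepsilon w_j.$$

Define $\mathcal N(S)=\max_{j\in S}g_j(S)$ and $\mathcal N(\emptyset)=0$. For $j\in S$ we have $w_j\le v(S)$, so $g_j(S)\le(1+\varepsilon)v(S)$. For the largest $j\in S$ we have $S\subseteq M_j$, so $g_j(S)\ge(1-\varepsilon)v(S)$.

Let $0=t_0<t_1<\dots<t_R$ be the values of $\mathcal N$. Then $R\le nm^2W$, and
$$\mathcal N(S)=\sum_{r=1}^R(t_r-t_{r-1})\bigvee_j\Big(x_j\wedge\big[N_j(S)\ge t_rW/w_j\big]\Big).$$
Each Boolean factor vanishes at $\emptyset$ and has a polynomial-size monotone circuit. Fact 2 completes the proof. ∎

## B Hardness beyond Gross Substitutes

### B.1 Proof of Lemma 4

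Let $u$ be submodular, and let $X,a,b,c$ violate the inequality in Fact 1(b). Give the items of $X$ very negative prices and the items outside $X\cup\{a,b,c\}$ very high prices. Only the choice among $a,b,c$ then remains, so we omit $X$ from the notation.

The violation allows us to choose prices with
$$u(ac)-u(c)<\pi_a<u(ab)-u(b),\qquad u(bc)-u(c)<\pi_b<u(ab)-u(a).$$
Write $h=u-\pi$, and choose $\pi_c$ so that $h(c)=h(ab)=:H$. The displayed inequalities say that $h(ac),h(b),h(bc),h(a)<H$. Submodularity gives
$$h(\emptyset)\le h(a)+h(b)-h(ab)<H,\qquad h(abc)\le h(ac)+h(bc)-h(c)<H.$$
Thus exactly $X+a+b$ and $X+c$ are demanded. ∎

### B.2 Proof of Lemma 5

A *gadget* is an OR of atoms with its own private dummy items. Its other items are its *ports*. We write $g(T)$ for its value on its dummies together with a set $T$ of ports, without subtracting $g(\emptyset)$. The gadget is *saturated* by $T$ if $g(T)$ is its largest value.

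**Step 1: Isolating the tie.** Let $X\cup P$ and $X\cup Q$ be the two bundles of the wide tie, where $X,P,Q$ are disjoint and $|P|+|Q|\ge3$. Let $O$ contain the other items of $u$.

The tie is described by rational linear equations and strict inequalities, so it occurs at rational prices $\pi$. After replacing $u$ by a multiple, we may assume that they are integers. Every $j\notin X$ has $\pi_j>0$, since otherwise adding $j$ to a demanded bundle that avoids it would give a third demanded bundle.

Take one copy of $u$ and, for each $j\in O$, a bid of value $\pi_j$ on $j$ alone. Make $X\cup O$ dummy items. The resulting gadget has ports $P\cup Q$ and value
$$g(T)=\max_{Y\subseteq O}\big(u(X\cup T\cup Y)+\pi(O\setminus Y)\big).$$
Hence $g(T)-\pi(T)$ is maximized exactly at $P$ and $Q$.

**Step 2: Making both sides nonempty.** Assume $|P|\ge|Q|$, and suppose that $Q=\emptyset$. Take two copies of the gadget, with ports $P$ and $\tilde P$. Identify the two copies of one port $j$ and make it a dummy.

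The new value minus the price of the ports is $\pi_j$ plus the sum of the two copies' values minus prices, maximized over which copy receives $j$. This is largest exactly when one copy receives all its ports and the other receives none. The maximizers are thus $P-j$ and $\tilde P-j$, each of size at least two. We may therefore assume that $|P|\ge2$ and $|Q|\ge1$.

**Step 3: Removing the prices.** For each $j\in P\cup Q$, add a new port $j'$ and a unit-demand bid with value $\pi_j+1$ for $j$ and value $1$ for $j'$. Make the old ports dummies. If the old gadget receives $Y$, each other old port goes to its unit-demand bid. The new value at $T$ is therefore
$$\sum_{j\in P\cup Q}(\pi_j+1)+\max_{Y\subseteq P\cup Q}\Big(g(Y)-\pi(Y)-|\{j\in Y:j'\notin T\}|\Big).$$
This is largest exactly when $T$ contains all new ports belonging to $P$, or all those belonging to $Q$. Keep two ports $a,b$ of the first kind and one port $c$ of the second, and make the rest dummies.

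We have obtained a fixed integer-valued gadget that is *saturated exactly when it receives $c$, or both $a$ and $b$*.

**Step 4: A formula for $f$.** Since $f$ is monotone, $f(x)=1$ exactly when the CNF
$$\psi(y,z)\wedge\bigwedge_{j\in M}(\neg y_j\vee x_j)$$
is satisfiable in $(y,z)$. Create one dummy item for each pair of complementary literal occurrences. For an occurrence $o$, let $R_o$ contain the items of the pairs involving $o$, together with one fresh dummy. If $o$ is the occurrence of $x_j$, also put the real item $j$ into $R_o$.

Call an item *available* if it is a dummy or belongs to the bundle $x$. Then $f(x)=1$ exactly when we can select one occurrence in each clause so that the sets $R_o$ are pairwise disjoint and contain only available items.

Write
$$\bigwedge_{\text{clauses }C}\ \bigvee_{o\in C}\ \bigwedge_{j\in R_o}j$$
as a formula with binary gates and leaves labeled by items. Because of the fresh dummies, sibling leaves have different labels. A *proof tree* contains the root, both children of each of its AND gates, and one child of each of its OR gates. Thus $f(x)=1$ exactly when some proof tree has distinct available items at its leaves.

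**Step 5: The bid.** Give each gate $\gamma$ a new dummy item $t_\gamma$, its *token*. The token of a leaf is its label. For a gate $\gamma$ with children $\alpha,\beta$, add the following gadget.

- For an AND gate, use the gadget of Step 3 with $(a,b,c)=(t_\alpha,t_\beta,t_\gamma)$.
- For an OR gate, use a unit-demand bid of value 1 on each of $t_\alpha,t_\beta,t_\gamma$.

Add a final bid of value 1 on the root's token, and take the OR of everything. The length of this bid is $\operatorname{poly}(m,r)$.

Let $B$ be the sum of the largest values of the gate gadgets. Giving each gate its own token yields $B$, and no allocation yields more than $B+1$. As all values are integers, the OR equals $B$ or $B+1$. It equals $B+1$ exactly when all gate gadgets can be saturated while the final bid holds the root's token.

Suppose that such an allocation exists. The root's gadget lacks its own token. It therefore holds the tokens of both children if it is an AND, and of at least one child if it is an OR. Those children, if they are gates, lack their own tokens in turn. Continuing downward gives a proof tree. Its leaf items are available, and they are distinct because no item is allocated twice.

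Conversely, take a proof tree with distinct available leaves. Give each of its gates the tokens of its selected children, give every other gate its own token, and give the root's token to the final bid. This allocation has value $B+1$.

The OR therefore equals $B+f(x)$. Since $f(\emptyset)=0$, the bid represents $f$. ∎
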